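\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Polynomial Time Scheduling for a Processor Sharing System with Linear or Log-Concave Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a resource shared by $N$ users with equal service demands, in which the rate given to each user falls as more users are present. A planner chooses the arrival times, and pays for sojourn times and for squared deviations from due dates. For linear slowdown, Ravner and Nazarathy found the optimum by solving exponentially many quadratic programs, and conjectured that the problem is NP-complete. We solve it exactly in polynomial time. Although the cost is not convex in the arrival times, it is strictly convex in the ordered departure times, and one quadratic program with $N^2+N$ variables gives the optimal schedule. This holds for every non-increasing log-concave rate function. The proof rests on a recursion for the dynamics, which shows that log-concavity is necessary and sufficient for all departure times to be convex in the ordered arrival times. We then show that neither log-concavity nor equality of demands can be dropped. The problem is strongly NP-hard for general non-increasing rates with equal demands, and also for linear slowdown with unequal demands.
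\end{abstract}

\section{Introduction}\label{sec:intro}

Drivers in a city centre and jobs on a shared server are served at the same time, and each of them delays the others. A planner who controls their starting times has to balance two aims. Spreading the users out keeps service fast, but it also moves them away from the times at which they wish to finish.

Ravner and Nazarathy \cite{RN} proposed a deterministic model of this tradeoff. Each of $N$ users needs one unit of service. When $q$ users are present, each is served at rate
\begin{equation}\label{eq:linear}
v_q=\beta-\alpha(q-1),
\end{equation}
where $\alpha\ge0$ and $v_N>0$. If user $i$ arrives at $a_i$, departs at $d_i$ and has due date $d_i^*$, the planner pays $(d_i-d_i^*)^2+\gamma(d_i-a_i)$. The task is to choose the arrival times that minimise the total.

The total cost is a non-convex, piecewise quadratic function of the arrival times. The exact algorithm of \cite{RN} solves a quadratic program for each way of interleaving arrivals and departures, and there are $\binom{2N}{N}/(N+1)$ of these. Polynomial algorithms are given there for $\gamma=0$ and for the limit $\gamma\to\infty$. For other values of $\gamma$ the authors develop heuristics, and they state their belief that the problem is NP-complete \cite[Section~7]{RN}. The same enumeration is the obstacle in the arrival game of Ravner, Haviv and Vu \cite{RHV}. Socially optimal timing has since been studied in related fluid models of traffic, see for example \cite{ALAL}, but we know of no better exact algorithm for the discrete problem, and of no polynomial algorithm with an approximation guarantee.

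We prove that the problem can be solved exactly in polynomial time for every $\gamma\ge0$. The conjecture is therefore false unless $\mathrm{P}=\mathrm{NP}$. We take the departure times as the decision variables and show that each arrival time is a concave function of them. The total cost is then strictly convex, and the whole family of quadratic programs is replaced by one. The argument applies to all non-increasing log-concave rates, including concave, exponential and Gaussian slowdown. It also gives a schedule within a factor $1+\epsilon$ of the optimum in $O\big(N^4\log(Nv_1/(\epsilon v_N))\big)$ operations. For comparison, the bound in \cite{RN} for a single cycle of the coordinate heuristic is $O(N^6)$.

Two familiar ideas lie behind this. Using exit times as coordinates is standard in bottleneck models, see \cite{AWIH}. In a first come first served queue, Lindley's recursion \cite{Lindley} makes waiting times convex in the arrival times, a fact that is used in appointment scheduling, see for example \cite{KMO}. In those models a user is unaffected by later arrivals, which is not so here. Our contribution is a recursion that also updates the users already present, and whose coefficients are non-negative exactly when the rates are log-concave.

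The hardness anticipated in \cite{RN} does appear in two more general models. We prove strong NP-hardness when the rates are only assumed to be non-increasing, and when the slowdown is linear but the demands differ. The second result parallels one of Garey, Tarjan and Wilfong \cite{GTW} for a dedicated machine with absolute deviation costs, where equal lengths are easy and general lengths are hard.

Section~\ref{sec:model} defines the model and states the main results. Section~\ref{sec:dynamics} derives the recursion. Section~\ref{sec:convex} gives the algorithms, and a condition under which the neighbour search of \cite{RN} ends at the global optimum. Section~\ref{sec:hard} contains the hardness results and Section~\ref{sec:conclusion} discusses extensions. Three auxiliary lemmas are proved in the appendix.

\medskip
\noindent{\bf Notation:} Bold letters are column vectors, $\|\cdot\|$ is the Euclidean norm and $x^+=\max(x,0)$. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$th unit vector. Empty sums are zero. The cone of ordered vectors is $\cR=\{\bx\in\mathbb R^N:x_1\le\dots\le x_N\}$.

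\section{Model}\label{sec:model}

An instance consists of $N\ge2$ users, rates $v_1\ge\dots\ge v_N>0$, due dates $\bd^*\in\cR$ and a weight $\gamma\ge0$. A \emph{schedule} is a pair $(\ba,\bd)$ with $a_i<d_i$ and
\begin{equation}\label{eq:dynamics}
\int_{a_i}^{d_i}v_{q(t)}\,dt=1\quad(i=1,\dots,N),\qquad q(t)=\#\{j:a_j\le t<d_j\}.
\end{equation}
Its cost is
\begin{equation}\label{eq:cost}
\|\bd-\bd^*\|^2+\gamma\sum_{i=1}^N(d_i-a_i).
\end{equation}
The rates are \emph{log-concave} if $v_m^2\ge v_{m-1}v_{m+1}$ for $1<m<N$. The linear rates \eqref{eq:linear} are log-concave, since for them $v_m^2-v_{m-1}v_{m+1}=\alpha^2$.

The following basic facts appear, for linear rates, in \cite[Lemmas 2.1--2.3]{RN} and their proofs.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] In every schedule, $a_i\le a_j$ if and only if $d_i\le d_j$.
\item[(ii)] If $(\ba,\bd)$ is a schedule, then so is $(-\bd,-\ba)$.
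\item[(iii)] Every arrival vector belongs to exactly one schedule, and so does every departure vector.
\item[(iv)] Relabelling the users in order of arrival does not increase the cost.
\end{enumerate}
\end{lemma}

We may thus restrict attention to \emph{ordered} schedules, those with $\ba,\bd\in\cR$. They define mutually inverse maps $\bd(\ba)$ and $\ba(\bd)$ of $\cR$ onto itself. We write $c(\ba)$ for the cost as a function of the arrival times, and $C(\bd)=c(\ba(\bd))$ for the cost as a function of the departure times. Our main result is the following.

\begin{theorem}\label{thm:main}
Let the rates be log-concave, for example linear.
\begin{enumerate}
\item[(a)] There is exactly one ordered optimal schedule, and its arrival vector is the only local minimum of $c$ on $\cR$.
\item[(b)] For rational data, this schedule can be computed exactly in time polynomial in the length of the input, by solving one convex quadratic program with $N^2+N$ variables.
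\item[(c)] For $0<\epsilon<1$, a schedule whose cost is at most $1+\epsilon$ times the optimum can be computed with
\[
O\Big(N^4\log\frac{Nv_1}{\epsilon\,v_N}\Big)
\]
arithmetic operations, comparisons and square roots, whatever the values of $\gamma$ and $\bd^*$.
\end{enumerate}
\end{theorem}

In the next theorem, strong NP-hardness means hardness for rational data whose numerators and denominators are bounded by a polynomial in $N$.

\begin{theorem}\label{thm:hard}
Deciding whether some schedule has cost at most a given number is strongly NP-hard in each of the following cases.
\begin{enumerate}
\item[(a)] The rates are an arbitrary non-increasing positive sequence, given in the input.
\item[(b)] The rates are linear, and the right side of the $i$th equation in \eqref{eq:dynamics} is a demand $\ell_i>0$, given in the input.
\end{enumerate}
\end{theorem}

\section{Arrival Departure Dynamics}\label{sec:dynamics}

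We build a schedule by adding one user at a time. For $\ba\in\cR$ and $j\le k$, let $d_j^k$ be the departure time of user $j$ in the system that contains only users $1,\dots,k$. Thus $d_j(\ba)=d_j^N$. Define
\[
\rho_m=\frac{v_m}{v_{m+1}},\qquad \sigma_m=\rho_m-\frac{v_m}{v_1}\qquad(1\le m<N),
\]
and $\sigma_0=0$. Put $\Delta\rho_m=\rho_m-\rho_{m-1}$ for $m\ge2$ and $\Delta\sigma_m=\sigma_m-\sigma_{m-1}$ for $m\ge1$.

\begin{proposition}\label{prop:recursion}
For any rates, any $\ba\in\cR$ and $k=1,\dots,N$,
\begin{align}
d_j^k&=d_j^{k-1}+(\rho_{k-j}-1)\,w_j^k+\sum_{i<j}\Delta\rho_{k-i}\,w_i^k,\qquad j<k,\label{eq:fwd1}\\
d_k^k&=a_k+\frac1{v_1}+\sum_{i<k}\Delta\sigma_{k-i}\,w_i^k,\label{eq:fwd2}
\end{align}
where $w_i^k=(d_i^{k-1}-a_k)^+$ for $1\le i<k$.
\end{proposition}

\begin{proof}
Fix $k$, and write $w_i=w_i^k$ and $w_0=0$. The systems with $k-1$ and with $k$ users agree until time $a_k$, and nobody arrives later in either of them. Let $0=r_0\le r_1\le\dots\le r_{k-1}\le1$, where $r_i$ is the remaining demand of user $i$ at time $a_k$.

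In the smaller system, the time after $a_k$ splits into phases $i=1,\dots,k-1$, some of which may be empty. In phase $i$ the users $i,\dots,k-1$ are present. It lasts $w_i-w_{i-1}$, and each of these users receives service
\[
r_i-r_{i-1}=v_{k-i}(w_i-w_{i-1}).
\]
The larger system goes through the same phases with user $k$ also present, because user $k$ leaves last. Phase $i$ now lasts $(r_i-r_{i-1})/v_{k-i+1}=\rho_{k-i}(w_i-w_{i-1})$. Hence
\[
d_j^k-d_j^{k-1}=\sum_{i\le j}(\rho_{k-i}-1)(w_i-w_{i-1}),\qquad j<k.
\]
After these phases user $k$ is alone, with remaining demand $1-r_{k-1}$. Therefore
\[
d_k^k-a_k=\sum_{i<k}\rho_{k-i}(w_i-w_{i-1})+\frac{1-r_{k-1}}{v_1}
=\frac1{v_1}+\sum_{i<k}\sigma_{k-i}(w_i-w_{i-1}).
\]
Summation by parts gives \eqref{eq:fwd1} and \eqref{eq:fwd2}.
\end{proof}

\begin{example}
Let $(v_1,v_2,v_3)=(1/2,1/3,1/6)$ and $\ba=(0,1,3)'$, so that $\rho_1-1=\sigma_1=1/2$. With one user, $d_1^1=2$. Adding the second gives $w_1^2=1$ and departure times $(2.5,\,3.5)$. Adding the third gives $w_1^3=0$, $w_2^3=0.5$ and departure times $(2.5,\,3.75,\,5.25)$. This agrees with \cite[Example 2.1]{RN}.
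\end{example}

By the proposition, $\bd(\ba)$ is continuous and piecewise affine. Lemma~\ref{lem:basic}(ii) gives $\ba(\bx)=J\,\bd(J\bx)$, where $J\bx=-(x_N,\dots,x_1)'$. So $\ba(\bd)$ has the same properties, and both maps are homeomorphisms of $\cR$.

\begin{theorem}\label{thm:convex}
For non-increasing rates the following are equivalent.
\begin{enumerate}
\item[(i)] The rates are log-concave.
\item[(ii)] Every $d_j(\ba)$ is convex on $\cR$.
\item[(iii)] Every $a_j(\bd)$ is concave on $\cR$.
\end{enumerate}
\end{theorem}

\begin{proof}
The identity $\ba(\bx)=J\,\bd(J\bx)$ shows that (ii) and (iii) are equivalent.

Condition (i) says that $\Delta\rho_m\ge0$ for $2\le m<N$. Assume it. Since the rates are non-increasing, we also have $\rho_m\ge1$, $\Delta\sigma_1=\rho_1-1\ge0$ and
\[
\Delta\sigma_m=\Delta\rho_m+\frac{v_{m-1}-v_m}{v_1}\ge0,\qquad m\ge2.
\]
So all coefficients in \eqref{eq:fwd1} and \eqref{eq:fwd2} are non-negative. If the $d_i^{k-1}$ are convex in $\ba$, then so are the $w_i^k$, and hence so are the $d_j^k$. Induction on $k$ proves (ii).

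Conversely, suppose that $\Delta\rho_m<0$ for some $2\le m<N$. Take $a_1=0$ and $a_2=\dots=a_m=1/(2v_1)$. Then $a_m<d_1^m<d_2^m$. Let $a_{m+1}=x$ vary near $d_1^m$, and fix any further arrivals so late that the first $m+1$ users have left. By \eqref{eq:fwd1},
\[
d_2=d_2^m+(\rho_{m-1}-1)(d_2^m-x)+\Delta\rho_m\,(d_1^m-x)^+,
\]
which is not convex in $x$.
\end{proof}

We shall use the recursion in reversed time. For $\bd\in\cR$ and $j\ge k$, let $a_j^k$ be the arrival time of user $j$ when only users $k,\dots,N$ take part and they depart at $d_k,\dots,d_N$. Applying $J$ to Proposition~\ref{prop:recursion} gives, for $k=N,\dots,1$,
\begin{align}
z_j^k&=(d_k-a_j^{k+1})^+,&&j>k,\label{eq:z}\\
a_j^k&=a_j^{k+1}-(\rho_{j-k}-1)\,z_j^k-\sum_{i>j}\Delta\rho_{i-k}\,z_i^k,&&j>k,\label{eq:back1}\\
a_k^k&=d_k-\frac1{v_1}-\sum_{i>k}\Delta\sigma_{i-k}\,z_i^k,\label{eq:back2}
\end{align}
and $a_j(\bd)=a_j^1$. With running sums this takes $O(N^2)$ operations. For rational data it takes polynomial time, because each of the $N$ stages multiplies a common denominator only by a common denominator of the coefficients.

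\section{Convex Quadratic Formulation}\label{sec:convex}

In this section the rates are log-concave, unless we say otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Theorem~\ref{thm:convex}, the function
\[
C(\bd)=\|\bd-\bd^*\|^2+\gamma\sum_j\big(d_j-a_j(\bd)\big)
\]
is strictly convex on $\cR$. It is continuous and at least $\|\bd-\bd^*\|^2$. So it has a unique minimiser and no other local minimum. The homeomorphism $\ba(\bd)$ carries these properties over to $c$.
\end{proof}

\subsection{Exact Solution}

Relaxing \eqref{eq:z} to a pair of inequalities gives a convex quadratic program in the $N^2+N$ variables $d_k$, $a_j^k$ $(j\ge k)$ and $z_j^k$ $(j>k)$:
\begin{equation}\label{eq:QP}
\begin{aligned}
\min\quad&\|\bd-\bd^*\|^2+\gamma\sum_{j=1}^N(d_j-a_j^1)\\
\text{s.t.}\quad&d_1\le\dots\le d_N,\\
&z_j^k\ge0,\quad z_j^k\ge d_k-a_j^{k+1},\qquad 1\le k<j\le N,\\
&\text{the linear equations \eqref{eq:back1} and \eqref{eq:back2}.}
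\end{aligned}
\end{equation}

\begin{proposition}\label{prop:QP}
For each fixed $\bd\in\cR$, the minimum of \eqref{eq:QP} over the other variables is $C(\bd)$.
\end{proposition}

\begin{proof}
The values $a_j^k,z_j^k$ given by the recursion are feasible and have cost $C(\bd)$. Let $\tilde a_j^k,\tilde z_j^k$ be any feasible values. We show that $\tilde a_j^k\le a_j^k$ by downward induction on $k$. Equality holds for $k=N$. If the inequalities hold for $k+1$, then
\[
\tilde z_j^k\ge(d_k-\tilde a_j^{k+1})^+\ge z_j^k .
\]
The $z$ variables have non-positive coefficients in \eqref{eq:back1} and \eqref{eq:back2}, so the inequalities hold for $k$. Taking $k=1$ shows that the cost is at least $C(\bd)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Kozlov, Tarasov and Khachiyan \cite{KTK} proved that an exact minimiser of a convex quadratic function over a polyhedron, when one exists, can be found in time polynomial in the length of the rational data. Apply this to \eqref{eq:QP}, whose data have polynomial length. By Proposition~\ref{prop:QP}, the resulting $\bd$ minimises $C$. The recursion then gives $\ba(\bd)$.
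\end{proof}

The objective of \eqref{eq:QP} is separable, and its constraint matrix depends only on the rates. The program is thus of the type treated in the recent preprint \cite{CLM}, which removes the dependence of the operation count on the objective and the right side. We do not use that result.

\begin{remark}
The classical processor sharing rates $v_q=1/q$ are not log-concave for $N\ge3$, but parts (a) and (b) have analogues for them, because the \emph{total} sojourn time is still convex. Here the server works at unit speed, so $d_i-a_i$ is the total service given while $i$ is present. For $j<k$, the service that each of $j$ and $k$ receives while both are present is the remaining demand of $j$ at time $a_k$. Hence the total sojourn time is $N$ plus twice the sum of the workloads found by the arriving users. These workloads obey Lindley's recursion. In reversed time we get
\[
\sum_i(d_i-a_i)=N+2\sum_kW_k,\qquad W_N=0,\quad W_k=(W_{k+1}+1+d_k-d_{k+1})^+ .
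\]
This is convex in $\bd$, and relaxing the positive parts as above gives an exact program with $2N$ variables.
\end{remark}

\subsection{Approximation in $N$ Variables}

We can also minimise $C$ directly, by the ellipsoid method. We use the following standard fact \cite[Section 3.1]{GLS}. Given an ellipsoid in $\mathbb R^N$ and a half-space whose boundary passes through its centre, $O(N^2)$ operations produce an ellipsoid that contains their intersection and has at most $e^{-1/(2N)}$ times the volume.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If $\gamma=0$, take $\bd=\bd^*$. Assume that $\gamma>0$.

A subgradient of $C$ at a point of $\cR$ can be found in $O(N^2)$ operations. Run the recursion at that point. Replace each positive part in \eqref{eq:z} by its argument if the argument is positive there, and by zero otherwise. The recursion is now affine in $\bd$. The induction in Proposition~\ref{prop:QP}, with the inequalities reversed, shows that its output is at least $\ba(\bd)$ throughout $\cR$, with equality at the chosen point. Substituting this output into \eqref{eq:cost} gives a differentiable convex minorant of $C$ that touches it at that point. One backward pass of the chain rule through the $O(N^2)$ operations gives its gradient, which is the required subgradient.

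Let $\hat\bd$ minimise $C$. Put $r^2=\gamma N/v_N$, let $E$ be the ball of radius $r$ about $\bd^*$, and let $K=E\cap\cR$. All sojourn times lie in $[1/v_1,1/v_N]$, so
\[
r^2v_N/v_1\le C(\hat\bd)\le C(\bd^*)\le r^2 .
\]
In particular $\hat\bd\in K$. Also $C\le2r^2$ on $K$. With $\delta=\epsilon v_N/(2v_1)$, convexity gives $C\le(1+\epsilon)C(\hat\bd)$ on the set $K_\delta=(1-\delta)\hat\bd+\delta K$. Since $K$ contains $E\cap(\bd^*+\cR)$,
\[
\operatorname{vol}K_\delta\ge\frac{\delta^N}{N!}\operatorname{vol}E\ge(\delta/N)^N\operatorname{vol}E .
\]

Start the ellipsoid method from $E$. Cut with a violated order constraint if the centre is outside $\cR$, and with a subgradient otherwise. If the subgradient is zero, the centre is optimal and we stop. After more than $2N^2\ln(N/\delta)$ steps, some point of $K_\delta$ has been cut off. This can only happen at a subgradient cut, whose centre then costs no more than that point. So the best centre in $\cR$ has the required accuracy. Each step takes $O(N^2)$ operations.
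\end{proof}

\subsection{Neighbour Search}

For a non-decreasing integer vector $\bk$ with $i\le k_i\le N$, define the \emph{cell}
\[
\mathbb P_{\bk}=\{\ba\in\cR: a_{k_i}\le d_i(\ba)\le a_{k_i+1}\text{ for all }i\},\qquad a_{N+1}=\infty .
\]
The neighbour search \cite[Algorithm 3]{RN} moves from cell to cell. It stops at a point that minimises $c$ over a cell $\mathbb P_{\bk}$ and over each cell $\mathbb P_{\bk\pm\mathbf e_i}$ containing that point.\footnote{The cells in \cite{RN} also have the bounds $a_1\ge d_1^*-N/v_N$ and $a_N\le d_N^*+N/v_N$. These do not affect their minimisers. If the first bound fails, then everyone in the first busy period leaves early, and delaying that period slightly lowers the cost. The second bound is similar.} The heuristic built on it found the global optimum in every experiment of \cite{RN} that could be checked. The next result helps to explain this.

\begin{proposition}\label{prop:neighbour}
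If the neighbour search stops at a point $\bar\ba$ with distinct coordinates, then $\bar\ba$ is globally optimal.
\end{proposition}

\begin{proof}
Call a pair $j<l$ \emph{tied} if $d_j(\bar\ba)=\bar a_l$. The arrival times are distinct, and hence so are the departure times. So no two tied pairs have the same $j$ or the same $l$. For $\ba$ near $\bar\ba$, define $y_l=a_l-d_j^{l-1}$ if $(j,l)$ is tied, and $y_l=a_l-\bar a_l$ for all other $l$. Since $d_j^{l-1}$ depends only on $a_1,\dots,a_{l-1}$, the map $\ba\mapsto\by$ is a homeomorphism between neighbourhoods of $\bar\ba$ and $\mathbf 0$.

For all $j<l$, the numbers $a_l-d_j^{l-1}$ and $a_l-d_j$ have the same sign, because the two systems agree until $a_l$. For a pair that is not tied, this sign is constant near $\bar\ba$. For a tied pair it is the sign of $y_l$. By Proposition~\ref{prop:recursion}, $\ba$ and $\bd$ are therefore affine in $\by$ on each closed orthant near $\mathbf 0$, and the cost is a convex quadratic there.

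Along a coordinate half-axis at most one tie is broken. So near $\mathbf 0$ the half-axis lies in $\mathbb P_{\bk}$ or in a cell $\mathbb P_{\bk\pm\mathbf e_j}$ containing $\bar\ba$, and the derivative of the cost along it is non-negative. Each orthant is generated by its half-axes, so $\mathbf 0$ minimises the quadratic on that orthant. Thus $\bar\ba$ is a local minimum, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

Proposition 4.2 of \cite{RN} states that the search always stops at a local minimum. This can fail when arrival times coincide, so the assumption above is needed.

\begin{example}
Let $N=6$, $\beta=1$, $\alpha=1/14$, $\gamma=0$ and $\bd^*=\mathbf 0$. The optimal cost is zero. Take $\bk=(3,3,3,6,6,6)'$, and serve two consecutive batches of three users, which depart at $-7/12$ and $7/12$. This costs $49/24$. The only neighbouring cell containing this point is $\mathbb P_{\bk+\mathbf e_3}$.

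In both cells $d_2\le a_4$, $d_3\le a_5$ and $a_6\le d_4$. Let $u$ be the service that user 6 receives after $d_4$, so that $d_6-d_4\ge u$. During $[a_6,d_4]$, users 4 and 5 each receive service $1-u$ at rate at most $6/7$. Their sojourn times are thus at least $(7-u)/6$, and
\[
\sum_{i=4}^6d_i-\sum_{i=1}^3d_i\ \ge\ \tfrac32(d_4-d_2)+\tfrac32(d_5-d_3)+\tfrac12(d_6-d_4)\ \ge\ \tfrac72 .
\]
By the Cauchy--Schwarz inequality, $\|\bd\|^2\ge49/24$ in both cells. The search started from $\bk$ therefore stops with cost $49/24$. By Theorem~\ref{thm:main}(a), this is not a local minimum.
\end{example}

\section{Computational Complexity of More General Systems}\label{sec:hard}

\subsection{General Rates}

For Theorem~\ref{thm:hard}(a) we use rates that are almost constant, and a large $\gamma$. As is common for processor sharing (see for example \cite{GPW}), we measure time by the cumulative service per user. On this clock user $i$ occupies an interval $[x_i,x_i+1)$. For $\bx\in\cR$ put
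\[
A_{\bx}(s)=\#\{i:x_i\le s\},\qquad q_{\bx}(s)=A_{\bx}(s)-A_{\bx}(s-1).
\]

\begin{lemma}\label{lem:clock}
Let $\phi$ be non-decreasing on $\{0,\dots,N\}$, with $\phi(0)=\phi(1)=0$ and $\phi(q)\le q$. Let $\gamma>0$, $v_q=(1+\phi(q)/\gamma)^{-1}$ and $\bd^*=\bx^*+\mathbf 1$, where $\bx^*\in\cR$. Define
\[
G(\bx)=\|\bx-\bx^*\|^2+\int q_{\bx}(s)\,\phi\big(q_{\bx}(s)\big)\,ds .
\]
There is a bijection between vectors $\bx\in\cR$ and ordered schedules under which the cost $c$ satisfies $\big|\sqrt{c-\gamma N}-\sqrt{G(\bx)}\big|\le N^2/\gamma$.
\end{lemma}

We reduce from Exact Cover by 3-Sets, which is NP-complete \cite{GJ}. We are given three-element subsets $S_1,\dots,S_n$ of a ground set of size $3m$, and ask whether some of them partition it. Assume $n\ge2$ and $1\le m\le n$. List the ground set $n^2+1$ times in succession, obtaining a list of length $Z=3m(n^2+1)$. Let $\chi_{lr}$ be $1$ if the $r$th entry belongs to $S_l$, and $0$ otherwise. With $b=n+1$, define
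\[
f_{lr}(\bxi)=\sum_{j=1}^l(b+\chi_{jr})\,\xi_j,\qquad\bxi\in\{0,1\}^n .
\]
Note that $0\le f_{lr}\le n(n+2)\le Z$. Repeating all tests until a monotone state has stopped changing is a device of Lokshtanov, Marx and Saurabh \cite{LMS}. Here it gives the following.

\begin{lemma}\label{lem:cover}
An exact cover exists if and only if there are $\bxi^1,\dots,\bxi^Z\in\{0,1\}^n$ with
\begin{equation}\label{eq:cover}
f_{nr}(\bxi^r)=bm+1\quad(r\le Z),\qquad f_{l,r+1}(\bxi^{r+1})\ge f_{lr}(\bxi^r)-1\quad(l<n,\ r<Z).
\end{equation}
\end{lemma}

In the reduction, the rates penalise all occupancies in a certain range except a few allowed ones. The occupancies at $2n$ times, one unit apart, then encode a vector $\bxi^r$. The total number of users enforces the equations in \eqref{eq:cover}, and the monotonicity of $A_{\bx}$ enforces the inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
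Set
\[
U=2nZ^4,\quad R=300U,\quad T=R(n+2)Z,\quad \zeta=\frac1{1000U},\quad\eta=\frac{\zeta}{100nZ},\quad M=13U\zeta .
\]
Let $Q\ge2T$ be a large integer, and put $N=2nQ+bm+1$ and $\kappa=2M/Q$. Each requirement below that $Q$ be large is a lower bound polynomial in $n$.

\smallskip
\emph{Step 1: the rates.} Let $\delta_l=1$ for $0<l<n$, and $\delta_0=\delta_n=0$. For $1\le r\le Z$ define
\begin{align*}
H_{2l}(r,\bxi)&=2lQ+\delta_l\,r+f_{lr}(\bxi),&&0\le l\le n,\\
H_{2l-1}(r,\bxi)&=H_{2l-2}(r,\bxi)+Q+R(lZ+r),&&1\le l\le n .
\end{align*}
The differences $H_t-H_{t-1}$ for $t=2l-1$ and $t=2l$ are, respectively,
\begin{equation}\label{eq:allowed}
Q+R(lZ+r)\qquad\text{and}\qquad Q-R(lZ+r)+(\delta_l-\delta_{l-1})r+(b+\chi_{lr})\xi_l .
\end{equation}
Call these numbers, for $\xi_l\in\{0,1\}$, the \emph{allowed values} of the pair $(t,r)$. They lie within $2Z$ of the number $Q\pm R(lZ+r)$, which we call the \emph{base} of $(t,r)$. Different pairs have bases at least $R$ apart. Let $F$ be the set of integers in $[Q-T,Q+T]$ that are not allowed for any pair. For $q\ge1$ put
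\[
\phi(q)=\begin{cases}\kappa(q-1)+M/q,&q\in F,\\ \kappa(q-1),&q\notin F.\end{cases}
\]
Since $M/q\le\kappa$ for $q\in F$, the function $\phi$ is non-decreasing. With $\phi(0)=0$ it meets the conditions of Lemma~\ref{lem:clock}. Counting pairs of users who are present together gives
\[
G(\bx)=\|\bx-\bx^*\|^2+2\kappa P(\bx)+M\mu(\bx),\qquad P(\bx)=\sum_{j<k}(1+x_j-x_k)^+,
\]
where $\mu(\bx)$ is the measure of $\{s:q_{\bx}(s)\in F\}$.

\smallskip
\emph{Step 2: a reference vector.} For $0<t<2n$ put $H_t^0(r)=H_t(r,\mathbf 0)$ for $r\le Z$, and $H_t^0(Z+1)=H_t^0(Z)+Z$. Put $H_0^0\equiv0$ and $H_{2n}^0\equiv N$. For $1\le t\le2n$ and $r\le Z$, the difference $H_t^0(r)-H_{t-1}^0(r)$ is within $2Z$ of the base of $(t,r)$.

For $t=0,\dots,2n$ call $[t,t+Z\zeta]$ \emph{window} $t$. Divide it into $Z$ \emph{slots} of length $\zeta$. The last part of a slot, of length $\eta$, is its \emph{tail}, and the rest is its \emph{head}. To \emph{spread} $p$ points over an interval means to place them so that they divide it into $p+1$ equal parts. Let $\bx^0\in\cR$ consist of the following $N$ points.
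\begin{itemize}
\item Over the tail of slot $r$ of window $t$, spread $H_t^0(r+1)-H_t^0(r)$ points. This number lies in $[0,R+1]$.
\item For $1\le t\le2n$, halve the gap between windows $t-1$ and $t$. Spread $H_t^0(1)-H_{t-1}^0(Z+1)$ points over its first half if $t$ is even, and over its second half if $t$ is odd. This number is within $T$ of $Q$, so it lies in $[Q/2,3Q/2]$.
\end{itemize}
Then $A_{\bx^0}=H_t^0(r)$ on the head of slot $r$ of window $t$. The first point is more than $1/4$ after window $0$, and the last is more than $1/4$ before window $2n$. Consecutive points are at least $\min\{1/(8Q),\eta/(R+2)\}$ apart, which for large $Q$ is at least $2\kappa=0.052/Q$.

\smallskip
\emph{Step 3: the due dates.} A subgradient $\bg$ of the convex function $P$ at $\bx^0$ is given by
\[
g_i=\#\{k>i:x_k^0<x_i^0+1\}-\#\{j<i:x_j^0>x_i^0-1\}.
\]
Set $\bx^*=\bx^0+\kappa\bg$. The sequence $g_i+2i$ is non-decreasing, so the spacing in Step 2 gives $\bx^*\in\cR$. Expanding the square, we obtain
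\begin{equation}\label{eq:excess}
G(\bx)-G_0=\|\bx-\bx^0\|^2+2\kappa D(\bx)+M\mu(\bx),
\end{equation}
where $G_0=\kappa^2\|\bg\|^2+2\kappa P(\bx^0)$ and $D(\bx)=P(\bx)-P(\bx^0)-\bg'(\bx-\bx^0)\ge0$.

\smallskip
\emph{Step 4: a cover gives $G(\bx)\le G_0+2U\zeta^2$ for some $\bx\in\cR$.} Take vectors satisfying \eqref{eq:cover}. Then $H_t(r,\bxi^r)$ is non-decreasing in $r$ and lies in $[H_t^0(r),H_t^0(r)+Z]$. It equals $H_t^0(r)$ for $t=0$ and $t=2n$. For a point $x_i^0$ in window $t$, let $r$ be the least index with $i\le H_t(r,\bxi^r)$, and set
\[
x_i=\min\{x_i^0,\ t+(r-1)\zeta\}.
\]
If there is no such $r$, or if $x_i^0$ is in no window, set $x_i=x_i^0$. Then $\bx$ is ordered, and $A_{\bx}=H_t(r,\bxi^r)$ on the head of slot $r$ of window $t$. We bound the three terms of \eqref{eq:excess}.

A point of window $t$ moves only if $H_t^0(r)<i\le H_t(r,\bxi^r)$ for some $r$. So at most $2nZ^2$ points move, each by at most $Z\zeta$, and $\|\bx-\bx^0\|^2\le U\zeta^2$.

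A pair $j<k$ contributes to $D(\bx)$ only if $1+x_j-x_k$ changes sign, and it then contributes at most $1$. Points stay within their windows, so this can happen only when both points lie in windows. There are at most $2nZ(R+1)$ such points. Hence $2\kappa D(\bx)\le U\zeta^2/4$ for large $Q$.

On the heads of slots, $q_{\bx}$ is zero or an allowed value. Outside $[0,2n+1]$ it is zero. The tails have total length $(2n+1)Z\eta$. What remains are $4n+2$ half-gaps, including two after window $2n$. On the first and last of these $q_{\bx}=0$. On each of the others exactly one of $A_{\bx}(s)$ and $A_{\bx}(s-1)$ varies, so $q_{\bx}$ is monotone and keeps each value for a time at most $1/Q$. For large $Q$, therefore,
\[
M\mu(\bx)\le M(2n+1)Z\eta+\frac{M(4n+2)(2T+1)}{Q}\le\frac{U\zeta^2}2+\frac{U\zeta^2}4 .
\]
The three bounds add up to $2U\zeta^2$.

\smallskip
\emph{Step 5: if $G(\bx)\le G_0+4U\zeta^2$ for some $\bx\in\cR$, then a cover exists.} By \eqref{eq:excess}, $\mu(\bx)\le4\zeta/13<\zeta/3$. For each $r$ we can thus choose $\theta_r$ in the middle third of $[(r-1)\zeta,r\zeta]$ such that $q_{\bx}(t+\theta_r)\notin F$ for all $t=1,\dots,2n$.

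The time $t+\theta_r$ is at distance at least $\zeta/4$ from every point of $\bx^0$. Since $\|\bx-\bx^0\|^2\le4U\zeta^2$, at most $64U$ points have moved that far. Hence $|A_{\bx}(t+\theta_r)-H_t^0(r)|\le64U$, and $q_{\bx}(t+\theta_r)$ is within $128U+2Z\le130U$ of the base of $(t,r)$. It therefore lies in $[Q-T,Q+T]$ and is an allowed value. As $R-2Z>130U$, it is an allowed value of $(t,r)$ itself. By \eqref{eq:allowed}, these values determine a vector $\bxi^r\in\{0,1\}^n$.

No point has moved by more than $2\sqrt U\zeta<1/4$. So $A_{\bx}(\theta_r)=0$ and $A_{\bx}(2n+\theta_r)=N$. Adding up the occupancies gives $A_{\bx}(t+\theta_r)=H_t(r,\bxi^r)$ for all $t$. The case $t=2n$ is the equation in \eqref{eq:cover}. The inequality in \eqref{eq:cover} is $A_{\bx}(2l+\theta_{r+1})\ge A_{\bx}(2l+\theta_r)$. By Lemma~\ref{lem:cover}, a cover exists.

\smallskip
\emph{Step 6: the threshold.} Let $\Theta$ be an integer multiple of $U\zeta^2$ nearest to $G_0+3U\zeta^2$. Choose an integer $\gamma>0$ such that $\sqrt\Theta$ differs by more than $N^2/\gamma$ from both $\sqrt{G_0+2U\zeta^2}$ and $\sqrt{G_0+4U\zeta^2}$. Since $N$, $G_0$ and $1/\zeta$ are polynomially bounded, $\gamma$ can be taken polynomially bounded. By Lemmas~\ref{lem:basic}(iv) and~\ref{lem:clock} and Steps 4 and 5, a schedule of cost at most $\gamma N+\Theta$ exists exactly when a cover does. All data can be computed in polynomial time and have polynomially bounded numerators and denominators.
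\end{proof}

\subsection{Heterogeneous Demands}

Unequal demands are raised as a generalisation in \cite[Section 7]{RN}. We use the standard technique of dividing time into equal compartments by auxiliary jobs \cite{GJ}. All users have the same weight in the cost, so each divider will be a large group of very short users.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
In 3-Partition we are given integers $p_1,\dots,p_{3n}$ and $B$, with $B/4<p_j<B/2$ and $\sum_jp_j=nB$. We ask whether the $p_j$ can be split into $n$ groups of sum $B$. This is strongly NP-complete \cite{GJ}. After doubling all numbers we have $p_j\ge2$.

Let $U=3n(nB)^2+1$. Let $\mathcal G$ consist of the integers in $[-U,U]$, except those in $(0,nB)$ that are not multiples of $B$. Put $K=100U$, $\eta=1/(K|\mathcal G|)$ and $\varepsilon=\eta/K$. For each $j$ create a \emph{long} user with demand $p_j-\eta$ and due date $0$. For each $g\in\mathcal G$ create $K$ \emph{short} users with demand $\varepsilon$ and due date $g$. With $N$ the total number of users, set $\beta=1$, $\alpha=1/N$ and $\gamma=NU/\varepsilon$.

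Let $o_{ij}$ be the length of time for which $i$ and $j$ are both present. Linearity gives $d_i-a_i=\ell_i+\alpha\sum_{j\ne i}o_{ij}$. With $L=\sum_i\ell_i$ and $\Omega=\sum_{i<j}o_{ij}$, the cost is thus
\[
\gamma L+\|\bd-\bd^*\|^2+\frac{2U}{\varepsilon}\,\Omega .
\]
We show that cost at most $\gamma L+U$ is attainable exactly when a partition exists. This suffices, since all numerators and denominators are polynomially bounded in $n$ and $B$.

Given a partition, tile $[0,nB]$ group by group with intervals $[s_j,s_j+p_j]$. Serve long user $j$ during $[s_j+\eta,s_j+p_j)$. Serve the short users of $g$ one after another during $[g,g+\eta)$. Then $\Omega=0$ and $\|\bd-\bd^*\|^2\le3n(nB)^2+K|\mathcal G|\eta^2\le U$.

Conversely, suppose that the cost is at most $\gamma L+U$. Then $\Omega\le\varepsilon/2$ and $\|\bd-\bd^*\|^2\le U$. For each $g$, one of its $100U$ short users departs within $1/10$ of $g$. The sojourn time of this user lies in $[\varepsilon,2\varepsilon]$, so the user is alone at some time $t_g$ with $|t_g-g|\le1/5$. No long user is present at any $t_g$, and every long user departs in $[-\sqrt U,\sqrt U]\subset(t_{-U},t_U)$. So each long user is served between $t_g$ and $t_{g'}$ for two consecutive elements $g<g'$ of $\mathcal G$. The sojourn times of the long users served there add up to at most $t_{g'}-t_g+\Omega$. For these users,
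\[
\sum_jp_j\le g'-g+\frac25+\frac\varepsilon2+3n\eta<g'-g+1,
\]
and hence $\sum_jp_j\le g'-g$. Gaps of length $1$ thus contain no long user. The remaining $n$ gaps have length $B$ and contain all the long users, so they define a partition.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

With equal demands and log-concave rates, the scheduling problem is a convex program in the departure times and can be solved exactly in polynomial time. This settles the complexity question of \cite{RN}. Removing either assumption makes the problem strongly NP-hard. Our running times are worst case bounds, and we have not compared implementations numerically.

The convexity extends to other costs when the order of the users is prescribed. If $c_i(a_i,d_i)$ is jointly convex and non-increasing in $a_i$, then $c_i(a_i(\bd),d_i)$ is convex on $\cR$ for log-concave rates, by Theorem~\ref{thm:convex}. This covers user-specific convex non-decreasing penalties for early and late departure, for sojourn time and for early arrival. Of the five penalties listed in \cite[Section 7]{RN}, only the one for late arrival falls outside the argument.

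Theorem~\ref{thm:convex} identifies the rates for which each departure time is convex, whereas the cost \eqref{eq:cost} needs only convexity of their sum. Classical processor sharing shows that this holds for more rates. We leave their characterisation open.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Put $v_0=v_1$, and let $V$ be an antiderivative of $v_{q(t)}$. It is strictly increasing and $V(d_i)=V(a_i)+1$, which gives (i). The substitution $t\mapsto-t$ in \eqref{eq:dynamics} gives (ii).

Given $\ba$, running the system from event to event produces a schedule, since the rates are positive. Suppose that $(\ba,\bd)$ and $(\ba,\tilde\bd)$ are different schedules. Among the users with $d_i\ne\tilde d_i$, choose one with the least $\min(d_i,\tilde d_i)$, say with $d_i<\tilde d_i$. The occupancies agree before $d_i$, so user $i$ has received a full unit of service by time $d_i$ in both schedules. This contradicts $\tilde d_i>d_i$. Together with (ii), this proves (iii).

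By (i), the relabelling in (iv) sorts $\bd$. It preserves $\|\bd\|$ and the total sojourn time. Since $\bd^*$ is ordered, it does not decrease $\bd'\bd^*$, by the rearrangement inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Given $\bx\in\cR$, let
\[
\tau(s)=s+\frac1\gamma\int_{-\infty}^s\phi\big(q_{\bx}(u)\big)\,du,\qquad a_i=\tau(x_i),\qquad d_i=\tau(x_i+1).
\]
With $v_0=1$ we have $\tau'(s)=1/v_{q_{\bx}(s)}$ except at finitely many points, so $(\ba,\bd)$ is an ordered schedule. Conversely, an ordered schedule arises in this way from exactly one vector, namely $x_i=a_1+\int_{a_1}^{a_i}v_{q(t)}\,dt$.

Since $\int q_{\bx}=N$, we have
\[
\gamma\sum_i(d_i-a_i)=\gamma\int q_{\bx}\tau'=\gamma N+I,\qquad I=\int q_{\bx}\,\phi(q_{\bx}).
\]
So $\sqrt{c-\gamma N}$ and $\sqrt{G(\bx)}$ are the norms of $(\bd-\bd^*,\sqrt I)$ and $(\bx-\bx^*,\sqrt I)$. From $\phi(q)\le q$ we get $|d_i-x_i-1|\le N/\gamma$. The triangle inequality completes the proof.
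\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Write $f_{lr}(\bxi^r)=b\,u_{lr}+e_{lr}$, where $u_{lr}=\sum_{j\le l}\xi_j^r$ and $e_{lr}=\sum_{j\le l}\chi_{jr}\xi_j^r$. If every $\bxi^r$ is the indicator vector of one exact cover, then $u_{lr}$ does not depend on $r$, $u_{nr}=m$ and $0\le e_{lr}\le e_{nr}=1$. This gives \eqref{eq:cover}.

Conversely, assume \eqref{eq:cover}. Since $0\le e_{nr}\le n<b$, the equation forces $u_{nr}=m$ and $e_{nr}=1$. So every $e_{lr}$ is $0$ or $1$, and the inequality gives $b(u_{l,r+1}-u_{lr})\ge-2$. As $b\ge3$, each $u_{lr}$ is non-decreasing in $r$. The integer $\sum_lu_{lr}\in[0,n^2]$ therefore increases whenever $\bxi^r$ changes. Hence $\bxi^r$ is constant throughout one of the $n^2+1$ copies of the ground set. On that copy, the equations $e_{nr}=1$ say that each element is covered exactly once.
\end{proof}

\end{document}
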